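# A Superlinearly Convergent Derivative-Free Method for Convex Constrained Subanalytic Monotone Equations without Regularity Assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A derivative-free method is given for solvable convex constrained equations whose mapping is continuous and monotone on $\mathbb R^n$. It combines a sufficient descent conjugate gradient projection method with extrapolation along a perturbed regularization path. When the mapping and the constraint set are subanalytic, it is proven to come within $\varepsilon$ of a solution in $O(\log\log(1/\varepsilon))$ evaluations, in exact arithmetic and with constants that depend on the problem. No differentiability, Lipschitz continuity, nonsingularity, local uniqueness, or error bound is assumed. The same bound is obtained for solvable subanalytic monotone inclusions whose set-valued terms are given by a resolvent or by the values of a finite convex function. No deterministic method improves this order on the whole class or attains it with a leading constant independent of the problem.

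## 1. Introduction

This paper concerns the system

$$F(x)=0,\quad x\in\Omega, \tag{1}$$

where $\Omega\subset\mathbb R^n$ is closed and convex, and $F:\mathbb R^n\to\mathbb R^n$ is a continuous mapping with

$$(F(x)-F(y))^T(x-y)\ge 0,\quad \forall x,y\in\mathbb R^n. \tag{2}$$

Its solution set is denoted by $X^*$. A method may evaluate $F$ and the projection $P_\Omega$, and has no other information about the problem.

The hyperplane projection method of Solodov and Svaiter [1] converges globally without regularity assumptions. Xiao and Zhu [2] and Liu, Huang, and Jiao [3] combined it with conjugate gradient directions to solve (1) without derivatives and with little storage. The speed of these methods, however, depends heavily on regularity. In the experiments of [3], problems with 30000 unknowns take at most 41 iterations. A problem with four unknowns and a singular solution takes more than 6000 from five of the six starting points. The authors of [3] also proposed extending their methods to set-valued monotone inclusions.

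The general theory of superlinear convergence excludes such singular problems. It requires a nonsingular Jacobian [1], a local error bound [4], or semismoothness with nonsingular generalized Jacobians [5]. Bolte, Daniilidis, and Lewis [6] showed that semismoothness is automatic for locally Lipschitz subanalytic mappings, but their Newton method still needs nonsingularity. The methods of Gfrerer and Outrata [7] and of Charisopoulos and Davis [8] likewise assume regularity or sharpness.

More is known for special problems. Deflation restores quadratic convergence at isolated singular zeros of polynomial systems [9]. Morgan, Sommese, and Wampler [10] approximate singular zeros of analytic systems by expanding a homotopy path in fractional powers, and a superlinear endgame for polynomial systems of corank one was given recently in [11]. For degenerate linear complementarity problems, Stoer, Wechs, and Mizuno [12] obtained superlinear convergence by extrapolating in the square root of the path parameter. The corresponding reparametrization in semidefinite programming is studied in [13]. These works use the algebraic or analytic form of the problem. For nonsmooth functions given by an oracle, the fast methods of [14, 15] need growth and structure conditions at the minimizer.

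We show that no regularity is needed when the data are subanalytic. This class contains all continuous semialgebraic mappings and all real analytic mappings on $\mathbb R^n$. It is closed under sums, products, maxima, and composition, and it includes the four test problems of [3]. The results, all in exact real arithmetic, are as follows.

(i) One deterministic method converges for every solvable problem (1)–(2). If $F$ and $\Omega$ are subanalytic, it converges R-quadratically with a bounded number of evaluations per iteration, so it reaches accuracy $\varepsilon$ in $O(\log\log(1/\varepsilon))$ evaluations (Theorem 11). The constants depend on the problem. The solution may be singular and nonisolated, and $F$ need not be Lipschitz continuous. The method can be run with a fixed number of stored vectors.

(ii) The same bound holds for solvable inclusions $0\in F(x)+\partial f(x)+T(x)$ with subanalytic data. Here $f$ is a finite convex function known only through its values, and $T$ is a maximal monotone operator known through its resolvent (Corollary 12 and Theorem 16). This covers every semidefinite program that has a primal-dual optimal pair with zero gap. The treatment of $f$ uses an exhaustive initial search and is only a complexity result.

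(iii) For deterministic methods the order $\log\log(1/\varepsilon)$ is optimal on the subanalytic class, and its constant must depend on the problem, even when $n=1$ (Theorem 17).

Two ingredients are borrowed. Extrapolation in a fractional power comes from [10, 12], and the use of Sard's theorem to obtain a regular path comes from Chow, Mallet-Paret, and Yorke [16]. We show that a perturbed path also stays a polynomial distance away from the nonsmooth points of the mapping. Function values then suffice to square the path parameter at bounded cost.

Section 2 motivates and states the method, and Section 3 proves its convergence. Section 4 treats inclusions, Section 5 gives the lower bounds, and Section 6 concludes.

## 2. Motivation and Algorithms

We first remove the constraint by setting

$$G(x)=F(x)+x-P_\Omega(x). \tag{3}$$

This mapping is continuous and monotone, and it vanishes on $X^*$. Conversely, if $G(x)=0$ and $x^*\in X^*$, then

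$$0=(F(x)-F(x^*))^T(x-x^*)+(x-P_\Omega(x))^T(x-x^*)\ge\|x-P_\Omega(x)\|^2,$$

so $x\in X^*$. Thus the zero set of $G$ is $X^*$ whenever $X^*\neq\emptyset$.

For a starting point $x_0$ and a vector $z$ with $\|z\|\le1$, define

$$H(x,t)=G(x)+t(x-x_0)-t^2z,\quad t>0. \tag{4}$$

An *evaluation* means one value of $H$, that is, one value of $F$ and one projection. The mapping $H(\cdot,t)$ is strongly monotone with modulus $t$, so it has exactly one zero.

Two scalar examples explain the method. For $G(x)=2x^3$ and $x_0=1$, the zero behaves like $(t/2)^{1/3}$. It is not smooth in $t$ at $0$, but it is analytic in $t^{1/3}$, so it can be extrapolated accurately in that variable. For $G(x)=x^{1/3}$ and $x_0=0$, the choice $z=0$ keeps the zero at the point where $G$ is not Lipschitz continuous. Any $z\ne0$ moves it into the region where $G$ is smooth. The right exponent and a suitable $z$ are unknown, so the method tries candidates and restarts when a residual test fails.

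Restarts use the second conjugate gradient framework of [3], applied to $\Phi=H(\cdot,t)$. Write $\Phi_l=\Phi(u_l)$, and fix $\sigma\in(0,1)$ and $\kappa>0$.

**Algorithm 1** (restart from $u_0$ with tolerance $\delta>0$).

*Step 0.* Set $l=0$.

*Step 1.* If $\|\Phi_l\|\le\delta$, return $u_l$. Otherwise take $d_0=-\Phi_0$ or, for $l\ge1$,

$$d_l=-\Big(1+\beta_l\frac{\Phi_l^Td_{l-1}}{\|\Phi_l\|^2}\Big)\Phi_l+\beta_ld_{l-1}, \tag{5}$$

where $\beta_l$ is given by any rule with $|\beta_l|\,\|d_{l-1}\|\le\kappa\|\Phi_l\|$.

*Step 2.* Put $v_l=u_l+\alpha d_l$ for the largest $\alpha\in\{1,\frac12,\frac14,\dots\}$ satisfying

$$-\Phi(u_l+\alpha d_l)^Td_l\ge\sigma\alpha\|\Phi(u_l+\alpha d_l)\|\,\|d_l\|^2. \tag{6}$$

If $\|\Phi(v_l)\|\le\delta$, return $v_l$.

*Step 3.* Let $u_{l+1}$ be the projection of $u_l$ onto $\{u:\Phi(v_l)^T(u-v_l)=0\}$. Increase $l$ by one and go to Step 1.

The next procedure takes an approximate zero $y$ of $H(\cdot,t)$ and predicts a zero of $H(\cdot,t^2)$. Below, $e_i$ is the $i$th coordinate vector and $B^\dagger$ is the pseudoinverse of $B$.

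**Algorithm 2** (extrapolation from $(y,t)$ with integers $p\ge1$, $m\ge2$).

*Step 0.* Set $h=t^m$, $s=t^{1/p}$, and $M=3pm$. For $j=0,\dots,M$, set $s_j=s(1+jh)$.

*Step 1.* Let $B$ be the matrix with columns $(H(y+he_i,t)-H(y,t))/h$, $i=1,\dots,n$.

*Step 2.* For each $j$, start from $w=y$, perform $2M+6$ times the update

$$w\leftarrow w-B^\dagger H(w,s_j^p), \tag{7}$$

and call the result $w_j$.

*Step 3.* Return

$$y^+=\sum_{j=0}^M\lambda_jw_j,\qquad \lambda_j=\prod_{i\ne j}\frac{s^2-s_i}{s_j-s_i}. \tag{8}$$

Fix a list, depending only on $n$, of the triples $(z,p,m)$ with $z\in\mathbb Q^n$, $\|z\|\le1$, and integers $p\ge1$, $m\ge2$, in which every such triple occurs infinitely often. The complete method is the following.

**Algorithm 3.**

*Step 0.* Choose $x_0\in\Omega$. Set $y_0=x_0$, $t_0=1$, and $k=0$.

*Step 1.* Take the next triple $(z,p,m)$ from the list and set $t_{k+1}=t_k/2$. Run Algorithm 1 from $y_k$ to find $y_{k+1}$ with $\|H(y_{k+1},t_{k+1})\|\le t_{k+1}^m$. Increase $k$ by one.

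*Step 2.* Compute $y^+$ from $(y_k,t_k)$ by Algorithm 2. If

$$\|H(y^+,t_k^2)\|\le t_k^{2m}, \tag{9}$$

set $y_{k+1}=y^+$ and $t_{k+1}=t_k^2$, increase $k$ by one, and repeat Step 2. Otherwise go to Step 1.

The feasible iterates are $x_k=P_\Omega(y_k)$. If $B$ is stored, one execution of Step 2 takes one matrix factorization and at most

$$N_1=n+2+(M+1)(2M+6) \tag{10}$$

evaluations.

It is not necessary to store $B$. The conjugate gradient method [17] for $B^TBd=B^Tb$, started at zero, gives $B^\dagger b$ in at most $n$ steps. Each product with $B$ or $B^T$ can be formed by recomputing the columns one at a time, and the sum (8) can be accumulated term by term. This produces the same iterates with a fixed number of stored vectors, and multiplies (10) by $O(n^2)$.

## 3. Convergence Analysis

A set or mapping is called *definable* if it is globally subanalytic, that is, definable in the o-minimal structure $\mathbb R_{\rm an}$. A subset of $\mathbb R^n$ is *subanalytic* exactly when its intersection with every ball is definable. A continuous mapping on $\mathbb R^n$ is subanalytic exactly when its restriction to every ball is definable. We work under two assumptions.

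**Assumption 4.** $F$ is continuous and satisfies (2), $\Omega$ is closed and convex, and $X^*\ne\emptyset$.

**Assumption 5.** $F$ and $\Omega$ are subanalytic.

In [3], monotonicity is stated on $\Omega$ but is also applied at trial points that may lie outside $\Omega$. We assume it on $\mathbb R^n$ explicitly.

We use the following standard facts [18, 19]. "For small $t$" always means for all $t$ in some interval $(0,\bar t)$.

**(D1)** Semialgebraic sets are definable, and so is every set described by a first-order formula in definable sets. A definable subset of $\mathbb R$ is a finite union of points and intervals.

**(D2)** The dimension of definable sets is additive under products and is not increased by definable mappings. For a definable subset of $\mathbb R^d$, having dimension less than $d$, having measure zero, and being nowhere dense are equivalent.

**(D3)** A definable mapping on an open set is $C^2$ near every point outside a definable set of measure zero. If a definable family of sets $Z(t)\subset\mathbb R^n$ is finite for small $t$, then for small $t$ it consists of the values of finitely many definable mappings of $t$.

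**(D4)** For small $t$, a definable function of $t>0$ is either zero or of the form $t^{\ell/p}\varphi(t^{1/p})$. Here $\ell$ and $p\ge1$ are integers, $\varphi$ is analytic near $0$, and $\varphi(0)\ne0$.

Fact (D4) has three consequences for small $t$. A positive definable function exceeds $t^a$ for some integer $a\ge1$. One that tends to zero is at most $t^\gamma$ for some $\gamma>0$. A bounded one is an analytic function of $t^{1/p}$ near zero.

Under Assumption 5, (D1) shows that $P_\Omega$ and $G$ are subanalytic, because $P_\Omega$ maps bounded sets into bounded sets.

**Lemma 6.** *If $\Sigma\subset\mathbb R^d\times(0,1)$ is definable and has measure zero, then there is $z\in\mathbb Q^d$ with $\|z\|\le1$ such that $(z,t)\notin\Sigma$ for small $t$.*

*Proof.* The set of $z$ for which $\{t:(z,t)\in\Sigma\}$ contains an interval is definable. It has measure zero by Fubini's theorem, so it is nowhere dense. Choose a rational $z$ in the unit ball outside this set. By (D1), $(z,t)\in\Sigma$ for only finitely many $t$. □

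The first part of the next lemma is classical [20].

**Lemma 7.** *Let $S$ be maximal monotone with $S^{-1}(0)\ne\emptyset$, and let $x^*$ be its zero nearest to $x_0$. For $t>0$, let $\bar x(t)$ be the unique solution of $0\in S(x)+t(x-x_0)$. Then $\|\bar x(t)-x_0\|\le\|x^*-x_0\|$, and $\bar x(t)\to x^*$ as $t\to0$. If the graph of $S$ is subanalytic, there is $\gamma>0$ such that*

$$\|\bar x(t)-x^*\|\le t^\gamma\quad\text{for small }t. \tag{11}$$

*Proof.* Monotonicity gives $(x_0-\bar x(t))^T(\bar x(t)-x^*)\ge0$, which implies the first bound. The graph of $S$ is closed, so every cluster point as $t\to0$ is a zero of $S$. It is no farther from $x_0$ than $x^*$, and hence equals $x^*$.

For $t<1$ the pairs $(\bar x(t),t(x_0-\bar x(t)))$ lie in a bounded part of the graph. In the subanalytic case $\bar x$ is therefore definable on $(0,1)$, and (D4) gives (11). □

The following lemma adapts the argument of [1, 3] to our restart, without Lipschitz continuity.

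**Lemma 8.** *Under Assumption 4, Algorithm 1 stops after finitely many evaluations.*

*Proof.* By (5), $\Phi_l^Td_l=-\|\Phi_l\|^2$ and $\|\Phi_l\|\le\|d_l\|\le(1+2\kappa)\|\Phi_l\|$. Each line search is therefore finite by continuity.

Suppose the algorithm does not stop, and let $\xi$ be the zero of $\Phi$. Monotonicity and (6) give

$$\Phi(v_l)^T(u_l-\xi)\ge\Phi(v_l)^T(u_l-v_l)\ge\sigma\|\Phi(v_l)\|\,\|u_l-v_l\|^2,$$

and hence

$$\|u_{l+1}-\xi\|^2\le\|u_l-\xi\|^2-\sigma^2\|u_l-v_l\|^4. \tag{12}$$

Thus $\{u_l\}$ and $\{d_l\}$ are bounded. Since $-\Phi_l^Td_l>\delta^2$ and $\Phi$ is uniformly continuous on bounded sets, (6) holds for all $\alpha$ below a positive threshold independent of $l$. As $\|d_l\|>\delta$, the numbers $\|u_l-v_l\|$ are bounded away from zero. This contradicts (12). □

The next two lemmas are the core of the analysis. They do not use monotonicity. For use in Section 4, they allow $G(x)$ in (4) to be replaced by any continuous mapping $G(x,t)$ on $\mathbb R^n\times(0,\infty)$. Given $\rho>1$, put

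$$\mathcal D=\{x:\|x-x_0\|\le\rho\},\qquad Z(t)=\{x\in\mathcal D:H(x,t)=0\},$$

and consider the following conditions.

**(H1)** $G$ is definable on $U=\{x:\|x-x_0\|<\rho+1\}\times(0,1)$.

**(H2)** For each $z$ with $\|z\|\le1$ and for small $t$, the set $Z(t)$ is nonempty and lies within distance $\rho-1$ of $x_0$.

We write $H_x$ for the Jacobian of $H$ with respect to $x$.

**Lemma 9.** *Suppose (H1) and (H2) hold. There are $z\in\mathbb Q^n$ with $\|z\|\le1$ and integers $a,p\ge1$ such that the following hold for small $t$, with $r=t^a$.*

*(i) $Z(t)$ consists of the points $\varphi(t^{1/p})$, where $\varphi$ ranges over a fixed finite set of mappings analytic near $0$.*

*(ii) $\operatorname{dist}(y,Z(t))\le\|H(y,t)\|/r$ for all $y\in\mathcal D$.*

*(iii) If $\xi\in Z(t)$, $\|x-\xi\|\le r$, and $|t'-t|\le r$, then $(x,t')\in U$ and $H$ is $C^2$ near $(x,t')$. Moreover, $A=H_x(\xi,t)$ is invertible and*

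$$\|A^{-1}\|\le\frac1r,\qquad\|H_x(x,t')\|\le\frac1r,\qquad\|H_x(x,t')-A\|\le\frac{\|x-\xi\|+|t'-t|}{r}. \tag{13}$$

*Proof.* Let $U'\subset U$ be the open definable set of points near which $G$ is $C^2$. Define $\Theta:U\to\mathbb R^{n+1}$ by

$$\Theta(x,t)=\big(t^{-2}(G(x,t)+t(x-x_0)),\ t\big).$$

Then $H(x,t)=0$ exactly when $\Theta(x,t)=(z,t)$. By (D2) and (D3), $\Theta(U\setminus U')$ has dimension at most $n$, and hence measure zero. By Sard's theorem, the critical values of $\Theta$ on $U'$ also have measure zero. Apply Lemma 6 to the union of these two definable sets, and fix the resulting $z$.

For small $t$, every $\xi\in Z(t)$ now satisfies $(\xi,t)\in U'$. The matrix $H_x(\xi,t)$ is invertible, because the Jacobian determinant of $\Theta$ is $t^{-2n}\det H_x$. Hence $Z(t)$ is discrete and compact, so it is finite. Facts (D3) and (D4) give (i), with $p$ a common denominator for all components of all branches.

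Fix such a $t$. Call $r\in(0,1]$ admissible if (ii) and (iii) hold with this value of $r$. Every sufficiently small $r$ is admissible. For (iii), this follows from the finiteness of $Z(t)$ and the openness of $U'$. For (ii), invertibility gives a linear error bound near each zero, and $\|H(\cdot,t)\|$ has a positive lower bound on the rest of $\mathcal D$.

Admissibility is a first-order condition on $(r,t)$ and is preserved when $r$ decreases. The supremum of the admissible values is therefore a positive definable function of $t$. By (D4) it exceeds $t^a$ for some integer $a\ge1$ and small $t$. Thus $t^a$ is admissible. □

**Lemma 10.** *Suppose (H1) and (H2) hold. Take $z,a,p$ from Lemma 9 and let $m=8a$. There is $\bar t\in(0,\frac12]$ such that, whenever $0<t\le\bar t$, $y\in\mathcal D$, and $\|H(y,t)\|\le t^m$, the output of Algorithm 2 satisfies*

$$y^+\in\mathcal D,\qquad\|H(y^+,t^2)\|\le t^{2m}. \tag{14}$$

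*Proof.* All estimates below hold for small $t$, uniformly in $y$. The letter $C$ denotes constants independent of $t$ and $y$. Put $r=t^a$, so that $h=r^8$.

By Lemma 9(i) and (ii), one of the finitely many mappings $\varphi$ satisfies $\|y-\varphi(s)\|\le h/r$. Write $\xi_j=\varphi(s_j)$. Then $\xi_0=\varphi(s)$, $H(\xi_j,s_j^p)=0$, and

$$|s_j^p-t|\le Cth\le h,\qquad\|\xi_j-\xi_0\|\le Csh\le h,\qquad\|y-\xi_j\|\le 2h/r. \tag{15}$$

We first estimate $B$. Let $A=H_x(\xi_0,t)$. The segments from $y$ to $y+he_i$ lie within distance $2h/r\le r$ of $\xi_0$. Integrating (13) along them gives

$$\|B-A\|\le2\sqrt n\,h/r^2.$$

Thus $\|A^{-1}\|\,\|B-A\|\le2\sqrt n\,r^5\le\frac12$. It follows that $B$ is invertible and $\|B^{-1}\|\le2/r$.

Next consider (7). If $\|w-\xi_j\|\le2h/r$, the segment from $\xi_j$ to $w$ lies within distance $3h/r\le r$ of $\xi_0$. By (13) and (15),

$$H(w,s_j^p)=\bar A(w-\xi_j)$$

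for a matrix $\bar A$ with $\|\bar A-A\|\le4h/r^2$. Therefore

$$\|w-B^{-1}H(w,s_j^p)-\xi_j\|\le(4\sqrt n+8)\,r^5\|w-\xi_j\|\le h^{1/2}\|w-\xi_j\|.$$

By (15) this applies to $w=y$, and then to all subsequent updates. After $2M+6$ updates,

$$\|w_j-\xi_j\|\le h^{M+3}. \tag{16}$$

Finally consider (8). We have $|s^2-s_i|\le2s$, and $|s_j-s_i|\ge sh$ for $i\ne j$. Hence $|\lambda_j|\le(2/h)^M$, and (16) gives

$$\Big\|y^+-\sum_j\lambda_j\xi_j\Big\|\le(M+1)2^Mh^3.$$

The derivative of $\varphi$ of order $M+1$ is bounded near $0$. The remainder formula for polynomial interpolation, applied to each component, yields

$$\Big\|\sum_j\lambda_j\xi_j-\varphi(s^2)\Big\|\le C\prod_{j=0}^M|s^2-s_j|\le Cs^M=Ch^3.$$

Consequently $\|y^+-\varphi(s^2)\|\le Ch^3\le r^2$.

Since $\varphi(s^2)\in Z(t^2)$, condition (H2) gives $y^+\in\mathcal D$. At the parameter $t^2$, Lemma 9(iii) holds with radius $r^2$. Hence

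$$\|H(y^+,t^2)\|\le Ch^3/r^2=Cr^6h^2\le h^2=t^{2m}.\qquad□$$

**Theorem 11.** *Under Assumption 4, Algorithm 3 is well defined and $x_k\to x^*=P_{X^*}(x_0)$. If Assumption 5 also holds, Step 1 is executed only finitely many times, and there is $c>0$ such that*

$$\|x_k-x^*\|+\|F(x_k)\|\le2^{-c2^k}\quad\text{for all large }k. \tag{17}$$

*In that case, for $0<\varepsilon\le\frac14$, the left side of (17) is at most $\varepsilon$ after at most*

$$N_0+N_1\log_2\log_2(1/\varepsilon) \tag{18}$$

*evaluations. Here $N_1$ is given by (10) for the last triple used. The constants $c,N_0,N_1$ depend on the problem and on $x_0$, but not on $\varepsilon$.*

*Proof.* The algorithm is well defined by Lemma 8. The parameter $t_k$ is at least halved at each iteration, so $t_k\le2^{-k}$.

Apply Lemma 7 to the maximal monotone operator $S=G$. If $t\le\frac12$, $\|z\|\le1$, and $\|H(y,t)\|\le t^2$, then $\|G(y)+t(y-x_0)\|\le2t^2$. Strong monotonicity gives

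$$\|y-\bar x(t)\|\le2t. \tag{19}$$

This applies to every pair $(y_k,t_k)$ with $k\ge1$. Thus $y_k\to x^*$, and $\|x_k-x^*\|\le\|y_k-x^*\|\to0$.

Now let Assumption 5 hold, and take $\rho=\|x^*-x_0\|+2$. Condition (H1) holds because $G$ is subanalytic. Lemma 7 and (19) give (H2), and also show that every $y_k$ lies in $\mathcal D$.

Suppose Step 1 is executed infinitely often. The triple $(z,p,m)$ of Lemma 10 is then selected at some restart that ends with $t_k\le\bar t$. By induction, Lemma 10 shows that every later test (9) succeeds. This is a contradiction.

Hence there is $k_0\ge1$ such that $t_{k+1}=t_k^2$ for all $k\ge k_0$, and each of these iterations uses at most $N_1$ evaluations. By (11) and (19), for large $k$,

$$\|x_k-x^*\|\le2t_k+t_k^\gamma,\qquad t_k\le2^{-2^{k-k_0}}.$$

The function $\delta\mapsto\max\{\|F(x)\|:\|x-x^*\|\le\delta\}$ is definable on $(0,1)$ and tends to zero. By (D4), it is bounded by a positive power of $\delta$ for small $\delta$. This proves (17), and (18) follows by solving $c2^k\ge\log_2(1/\varepsilon)$. □

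## 4. Monotone Inclusions

We turn to the extension proposed in [3], in the form

$$0\in F(x)+\partial f(x)+T(x). \tag{20}$$

Throughout this section, $F$ is continuous, monotone, and subanalytic on $\mathbb R^n$. The function $f:\mathbb R^n\to\mathbb R$ is convex and subanalytic, and $T$ is maximal monotone with a subanalytic graph. We assume that (20) has a solution. The available information consists of values of $F$, $f$, and the resolvent $J=(I+T)^{-1}$.

The operator $T$ can be absorbed into $F$ by the proximal augmented Lagrangian construction (see [21]). Put $Y=I-J$ and

$$\widehat F(x,u)=\big(F(x)+Y(x+u),\ u-Y(x+u)\big). \tag{21}$$

The graph of $J$ is an invertible linear image of the graph of $T$, so $\widehat F$ is continuous and subanalytic. To check monotonicity, let $\delta$ denote differences between two points. Firm nonexpansiveness [20] gives $\delta Y^T(\delta x+\delta u)\ge\|\delta Y\|^2$, and so

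$$\delta\widehat F^T(\delta x,\delta u)\ge\delta Y^T(\delta x+\delta u)-2\,\delta Y^T\delta u+\|\delta u\|^2\ge\|\delta Y-\delta u\|^2.$$

The equation $u=Y(x+u)$ is equivalent to $u\in T(x)$. Therefore the solutions of (20) are exactly the first components of the solutions of

$$0\in\widehat F(x,u)+\partial f(x)\times\{0\}. \tag{22}$$

Theorem 11 now gives the following.

**Corollary 12.** *Under the assumptions of this section with $f=0$, apply Algorithm 3 to $\widehat F$ with $\Omega=\mathbb R^{2n}$. The first components of its iterates converge to a solution of (20), and are within $\varepsilon$ of it after $O(\log\log(1/\varepsilon))$ evaluations of $F$ and $J$. The constant depends on the problem.*

For example, consider the semidefinite program

$$\min\{\langle C,X\rangle:\mathcal AX=b,\ X\succeq0\}.$$

Its optimality conditions have the form (20), with $F(X,y)=(C-\mathcal A^*y,\ \mathcal AX-b)$, $f=0$, and $T$ the normal cone of $\{(X,y):X\succeq0\}$. These data are semialgebraic, and one value of $J$ takes one exact eigenvalue decomposition. Corollary 12 applies whenever a primal-dual optimal pair with zero gap exists. Strict complementarity, nondegeneracy, and strict feasibility are not needed.

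It remains to treat $f$, whose resolvent is not available. By (22) we may assume $T=0$. We shall replace $\partial f$ by a continuous mapping built from finitely many values of $f$. For $\eta>0$, define

$$\nabla_\eta f(x)=\sum_{i=1}^n\frac{f(x+\eta e_i)-f(x-\eta e_i)}{2\eta}\,e_i,$$

$$\Delta_\eta(x)=\sum_{i=1}^n\frac{f(x+\eta e_i)-2f(x)+f(x-\eta e_i)}{\eta}.$$

By convexity, $\Delta_\eta(x)$ is nonnegative and nondecreasing in $\eta$. Each component of a subgradient lies between the backward and forward difference quotients. This gives the estimate, used also in [22],

$$\|\nabla_\eta f(x)-\zeta\|\le\tfrac12\Delta_\eta(x),\quad\forall\zeta\in\partial f(x). \tag{23}$$

Take vectors $v^0,\dots,v^n$ in the unit ball and an integer $q\ge1$. With $x^j=x+t^2v^j$ and $\eta=t^q$, set

$$G(x,t)=F(x)+\sum_{j=0}^n\omega_j\nabla_\eta f(x^j),\qquad\omega_j=\frac{(\Delta_\eta(x^j)+t^2)^{-1}}{\sum_{l=0}^n(\Delta_\eta(x^l)+t^2)^{-1}}. \tag{24}$$

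Fix any $x_0\in\mathbb R^n$ and define $H$ by (4) with this $G$. It is continuous, and (H1) holds for every $\rho$. One value of $H$ takes one value of $F$ and $(n+1)(2n+1)$ values of $f$.

Call $(y,t)$ *acceptable* if $\|H(y,t)\|\le t^m$ and

$$\min_j\Delta_{t^q}(y+t^2v^j)\le t^2. \tag{25}$$

The mapping (24) need not be monotone, so we replace Algorithm 1 by an exhaustive search.

**Algorithm 13.**

*Step 0.* Enumerate all tuples $(z,p,m,q,v^0,\dots,v^n,y,t)$ with rational entries, where $p,q\ge1$ and $m\ge2$ are integers, $\|z\|\le1$, $\|v^j\|\le1$, and $0<t\le\frac12$.

*Step 1.* Take the next tuple.

*Step 2.* If $(y,t)$ is not acceptable, go to Step 1. Otherwise record $y$ as the next iterate, compute $y^+$ by Algorithm 2, replace $(y,t)$ by $(y^+,t^2)$, and repeat Step 2.

The operator $S=F+\partial f$ is maximal monotone. Its graph is subanalytic by (D1), since the subgradient inequality at $x$ need only be tested in the unit ball around $x$. Let $x^*$ and $\bar x(t)$ be as in Lemma 7. Put $\rho=\|x^*-x_0\|+2$, and let $K$ be a Lipschitz constant of $f$ on $\mathcal D$.

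**Lemma 14.** *Let $t\le\frac12$, let $y\in\mathbb R^n$ satisfy (25), and put $e=y-\bar x(t)$. Then*

$$H(y,t)^Te\ge t\|e\|^2-(n+2)t^2\|e\|-2Kt^2. \tag{26}$$

*In particular, every acceptable pair with $t\le\frac12$ satisfies*

$$\|y-\bar x(t)\|\le(n+3)t+\sqrt{2Kt}. \tag{27}$$

*Proof.* Write $\bar x=\bar x(t)$ and $\bar\zeta=-F(\bar x)-t(\bar x-x_0)\in\partial f(\bar x)$. Since $\bar x$ is interior to $\mathcal D$, we have $\|\bar\zeta\|\le K$. Choose $\zeta^j\in\partial f(y^j)$, where $y^j=y+t^2v^j$. The subgradient inequalities at $y^j$ and $\bar x$ give

$$(\zeta^j)^Te\ge f(y^j)-f(\bar x+t^2v^j)\ge f(y^j)-f(\bar x)-Kt^2\ge\bar\zeta^Te-2Kt^2.$$

By (25), the denominator of $\omega_j$ is at least $1/(2t^2)$, so $\omega_j\Delta_\eta(y^j)\le2t^2$ for every $j$. Using (23) and $\|z\|\le1$, we can write

$$H(y,t)=F(y)-F(\bar x)+\sum_j\omega_j(\zeta^j-\bar\zeta)+te+b,\qquad\|b\|\le(n+2)t^2.$$

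Taking the inner product with $e$ proves (26). For an acceptable pair, $\|H(y,t)\|\le t^2$, so $\|e\|^2\le(n+3)t\|e\|+2Kt$. This implies (27). □

**Lemma 15.** *There are rational $v^0,\dots,v^n$ in the unit ball and an integer $q\ge1$ such that, for small $t$, (25) holds for every $y\in\mathcal D$. For this choice, (H2) holds.*

*Proof.* Let $\Gamma$ be the set of points with $\|x-x_0\|<\rho+1$ at which $f$ is not differentiable. It is definable and has dimension at most $n-1$. The set $\mathcal D\times\Gamma^{n+1}\times(0,1)$ therefore has dimension at most

$$n+(n+1)(n-1)+1=n(n+1).$$

Its image under

$$(y,w^0,\dots,w^n,t)\mapsto\big((w^0-y)/t^2,\dots,(w^n-y)/t^2,\ t\big)$$

has measure zero in $\mathbb R^{n(n+1)+1}$. Lemma 6 yields rational $v^0,\dots,v^n$ in the unit ball with the following property: for small $t$ and every $y\in\mathcal D$, the function $f$ is differentiable at one or more of the points $y+t^2v^j$.

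Fix such a $t$. The continuous functions $y\mapsto\min_j\Delta_\eta(y+t^2v^j)$ decrease pointwise to zero as $\eta\downarrow0$. By Dini's theorem the convergence is uniform on $\mathcal D$. Hence

$$\eta(t)=\sup\Big\{\eta\in(0,1]:\ \max_{y\in\mathcal D}\min_j\Delta_\eta(y+t^2v^j)\le t^2\Big\}$$

is positive. It is definable, so $\eta(t)>t^q$ for some integer $q\ge1$ and small $t$. Monotonicity in $\eta$ gives (25) on $\mathcal D$.

For small $t$, the right side of (26) is positive on the sphere $\|y-\bar x(t)\|=1$, which lies in $\mathcal D$. By Brouwer's theorem, $H(\cdot,t)$ has a zero inside this sphere. Every zero in $\mathcal D$ forms an acceptable pair with $t$. By (27) it lies within distance $1$ of $\bar x(t)$ for small $t$, and hence within distance $\rho-1$ of $x_0$. This is (H2). □

**Theorem 16.** *Under the assumptions of this section, Algorithm 13, applied to (22) if $T\ne0$, produces a sequence converging to a solution of (20). The distance to that solution is at most $\varepsilon$ after $O(\log\log(1/\varepsilon))$ evaluations of $F$, $f$, and $J$. The constant depends on the problem.*

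*Proof.* As above, assume $T=0$; for (22) we take first components at the end. Choose $v^0,\dots,v^n,q$ by Lemma 15, and then $z,p,m$ by Lemma 10. Take a rational $t$ so small that both lemmas apply on $(0,t]$.

By (H2) and continuity, there is a rational $y\in\mathcal D$ with $\|H(y,t)\|\le t^m$. Lemmas 10 and 15 show that this pair and all its successors are acceptable. Thus, if Algorithm 13 reaches this tuple, it never returns to Step 1. It follows that Step 1 is executed only finitely many times.

For the last tuple selected, which may be an earlier one, all subsequent pairs are acceptable. Each iteration squares $t$ and uses a fixed number of evaluations. By (11) and (27), for small $t$,

$$\|y-x^*\|\le(n+3)t+\sqrt{2Kt}+t^\gamma.$$

The bound follows as in Theorem 11. □

Taking $F=0$ and $T=0$ shows that a minimizer of any finite convex subanalytic function that attains its minimum can be approximated within $\varepsilon$ from $O(\log\log(1/\varepsilon))$ function values.

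## 5. Lower Bounds

In this section $n=1$ and $\Omega=\mathbb R$. A deterministic method chooses evaluation points $x_1,x_2,\dots$, each as a function of the preceding answers. We bound the distance of these points from the solution. A method that reports a separate approximation after each evaluation can also evaluate there, which at most doubles its cost.

The proof of the next theorem perturbs the problem by polynomials that vanish at the earlier data, an idea used by Brent, Winograd, and Wolfe [23].

**Theorem 17.** *For every deterministic method and every $\tau>1$, there are a subanalytic function $F:\mathbb R\to\mathbb R$, with all difference quotients in $[\frac12,2]$, and a constant $C$ such that the zero $x^*$ of $F$ satisfies*

$$|x_k-x^*|\ge\exp(-C\tau^k),\quad\forall k\ge1. \tag{28}$$

Thus the method needs at least $\log\log(1/\varepsilon)/\log\tau-O(1)$ evaluations on this problem. The factor $1/\log\tau$ can be arbitrarily large.

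*Proof.* Fix an odd integer $p\ge2\tau/(\tau-1)^2$. For a real power series $\psi(s)=\sum_jc_js^j$, put $\|\psi\|=\sum_j|c_j|2^j$. This norm is submultiplicative. Let $E$ be the Banach space of series of finite norm with $c_1=\dots=c_p=0$ and $\psi(\pm1)=0$.

If $\psi\in E$ and $\|\psi\|\le\frac12$, then $|\psi'(s)|\le\frac12|s|^{p-1}$ on $[-1,1]$. Hence $s\mapsto s^p+\psi(s)$ is an increasing bijection of $[-1,1]$. Define

$$F_\psi(s^p+\psi(s))=s^p\quad(|s|\le1),\qquad F_\psi(x)=x\quad(|x|\ge1).$$

This function is subanalytic, has difference quotients in $[\frac12,2]$, and vanishes at $\psi(0)$.

Starting from $\psi_0=0$, we construct $\psi_k\in E$ and nonzero numbers $s_k\in[-1,1]$. Suppose the first $k-1$ answers have been given, so that $x_k$ is determined. Put

$$W_k(s)=(1-s^2)\prod_{i=1}^{k-1}(1-s/s_i).$$

Let $V_k$ be the Taylor polynomial of degree $p$ of $1/W_k$ at zero, and let $Q_k=W_kV_k$. Then $Q_k\in E$, $Q_k(0)=1$, and $Q_k(s_i)=0$ for $i<k$. Set

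$$\delta_k=2^{-k-1}/\|Q_k\|,\qquad\psi_k=\psi_{k-1}\pm\delta_kQ_k,$$

with the sign chosen so that $|x_k-\psi_k(0)|\ge\delta_k$. Note that $\|\psi_k\|\le\frac12$ and $\delta_k\le1$.

Answer the query by $F_{\psi_k}(x_k)$. If $|x_k|\le1$, define $s_k$ by $s_k^p+\psi_k(s_k)=x_k$. Otherwise put $s_k=1$. In both cases,

$$|F_{\psi_k}(x_k)|\ge|s_k|^p\ge\delta_k/2. \tag{29}$$

The sequence $\psi_k$ converges in $E$ to some $\psi$ with $\|\psi\|\le\frac12$. All corrections after the $k$th vanish at $s_k$, so $F=F_\psi$ agrees with every answer given.

We now prove by induction that $|s_k|\ge\exp(-A\tau^k)$, for a constant $A>0$ chosen below. If this holds for all indices less than $k$, then

$$\|W_k\|\le5\cdot3^{k-1}\exp\big(A\tau^k/(\tau-1)\big).$$

The series $1/W_k$ is a product of $k+1$ geometric series. Its coefficient of $s^j$ is therefore at most $\big((k+1)e^{A\tau^{k-1}}\big)^j$ in absolute value, and

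$$\|V_k\|\le(p+1)(2k+2)^p\exp(pA\tau^{k-1}).$$

Together with (29), these estimates give

$$p\log\frac1{|s_k|}\le pA\tau^{k-1}+\frac{A\tau^k}{\tau-1}+b_pk,$$

where $b_p>0$ depends only on $p$. Take $A=b_p$. Since $k\le\tau^k/(\tau-1)$, the right side is at most

$$pA\tau^{k-1}+\frac{2A\tau^k}{\tau-1}\le pA\tau^k$$

by the choice of $p$. This completes the induction. Finally,

$$|x_k-x^*|\ge\tfrac12|F(x_k)|\ge\tfrac12\exp(-pA\tau^k),$$

which proves (28). □

The standard bisection adversary (see [24]) explains two hypotheses of our upper bounds. Subanalyticity cannot simply be omitted, and a set-valued term cannot be given only through its elements.

**Proposition 18.** *For every deterministic method, each of the following classes contains a problem with $|x_k-x^*|\ge8^{-k}$ for all $k\ge1$:*

*(i) equations whose function has all difference quotients in $[\frac12,2]$;*

*(ii) inclusions $0\in\partial|x-x^*|$, where an evaluation returns one subgradient and no function value.*

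*Proof.* Let $c_0=0$. Set $c_k=c_{k-1}+2\cdot8^{-k}$ if $x_k\le c_{k-1}$, and $c_k=c_{k-1}-2\cdot8^{-k}$ otherwise. The intervals $I_k=[c_k-8^{-k},c_k+8^{-k}]$ are nested, and $\operatorname{dist}(x_k,I_k)\ge8^{-k}$. Let $x^*$ be their common point.

In (ii), the answer at $x_k$ is determined by $I_k$. In (i), put $F(x)=x$ outside $I_0$, $F(c_k\pm8^{-k})=\pm8^{-k}$, and $F(x^*)=0$, and interpolate linearly. The slopes are $1$, $7/5$, or $7/9$. The answer at $x_k$ depends only on $c_0,\dots,c_k$, so the construction is consistent. □

## 6. Conclusions

For solvable monotone equations with continuous subanalytic data, the number of evaluations needed for accuracy $\varepsilon$ is $O(\log\log(1/\varepsilon))$. Singularity, nonsmoothness, nonuniqueness, and subanalytic convex constraints affect only the constants. The same holds for the subanalytic inclusions (20), given values of the convex term and the resolvent of the remaining set-valued term. No deterministic method has a better order on the whole class, or a leading constant common to all its problems.

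These results are asymptotic. We have not bounded the work before the last restart, and we report no numerical experiments. The closely spaced nodes of Algorithm 2 would require high precision in practice, and the search in Algorithm 13 is not practical. The examples in Theorem 17 use fractional powers. It therefore remains to be determined whether, for real analytic monotone mappings without constraints, some method achieves (18) with $N_1$ depending only on the dimension.
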